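\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}

\title{Factorially many equivalent solutions in mean field inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean field inference replaces a posterior by a closest product distribution, which need not be unique. We ask how many solutions there can be. Although $N$ binary variables have only $2^N$ configurations, we exhibit a posterior with exactly $N!$ optimal mean field approximations. We then count the minima that are separated by a barrier of height $\eps N$. With interactions of order $k$ and $\eps=e^{-60\sqrt k}$, their largest number is $\Theta(k)^N$, and this rate is attained by global optima. With arbitrary interactions and $1/N\le\eps\le1/2$, it is $\eps^{-N/2}$, up to a factor per variable that is polylogarithmic in $1/\eps$.
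\end{abstract}

\section{Introduction}

Given a posterior $P$ on $N$ binary variables, mean field inference minimizes $KL(Q\|P)$ over product distributions $Q$. The objective is a multi-affine polynomial plus a sum of univariate convex functions, and it is usually minimized one coordinate at a time.

Baqu\'e, Hours, Fleuret and Fua (2015) add a proximal term of weight $\lambda$ to this procedure, so that it cannot oscillate between equivalent solutions. They note that the result may be a different minimum from the one found without that term. How many equivalent solutions can there be to choose from? The familiar picture, in which each solution sits on a mode of $P$, suggests at most $2^{N-1}$.

Earlier counts do not answer this question. Spink (2016) finds the largest number of strict local optima of a pairwise energy on the discrete cube. Bray and Moore (1980) and Waugh, Marcus and Westervelt (1990) compute exponential average counts for random pairwise models. Random $k$-spin energies on the sphere, which have no entropy term, have $\Theta(k)^{N/2}$ local minima on average (Auffinger, Ben Arous and \v Cern\'y, 2013). Binary games can have about $N!/e$ totally mixed equilibria (McKelvey and McLennan, 1997), but these are not minima of a common objective. In the other direction, the theory of Khovanskii (1991) bounds the number of nondegenerate critical points by $2^{N^2/2}N^{O(N)}$.

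We show that there can be $N!$ global minimizers. The construction rests on a convexity of the objective in the elementary symmetric polynomials of the marginals. For the Shannon entropy of a probability vector, the corresponding property and its integral formula are known (Fannes, 2013; Jozsa and Mitchison, 2015). We then prove upper and lower bounds on the number of minima separated by a given barrier, and these match in the regimes stated in Theorem~\ref{main}. Counting only features of a given depth, through approximation and B\'ezout's theorem, follows Buhovsky et al.\ (2022, 2023). Other borrowed ideas are credited where they are used.

The upper bounds allow interactions of any strength, but they do need a barrier. We do not determine the largest number of arbitrarily shallow minima.

\begin{table}[h]
\centering
\caption{Notations}
\medskip
\fbox{\begin{minipage}{0.9\textwidth}
\begin{itemize}
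\item $c$ and $C$ are positive absolute constants, which may change from line to line.
\item $\|\cdot\|$ is the Euclidean norm and $\ii=\sqrt{-1}$. The \emph{cube} is $[-1,1]^N$.
\item $q_i=Q(X_i=1)$ and $m_i=2q_i-1$.
\item $I(x)=\frac{1+x}2\log(1+x)+\frac{1-x}2\log(1-x)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}$.
\item $\psi(r)=r-1-\log r$, which is nonnegative and vanishes only at $r=1$.
\item A polynomial is \emph{multi-affine} if it has degree at most one in each variable.
\end{itemize}
\end{minipage}}
\end{table}

\section{Variational inference problem}

Let $P$ be a positive distribution on $\{0,1\}^N$. In the variables $m$, the divergence $KL(Q\|P)$ is
\begin{equation}\label{G}
G(m)=\Omega(m)+\sum_{i=1}^N I(m_i),
\end{equation}
where $\Omega(m)=E_Q[-\log(2^NP(X))]$ is multi-affine and includes the prior. Conversely, every real multi-affine $\Omega$ arises, up to an additive constant, from $P(x)\propto e^{-\Omega(2x-1)}$.

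We therefore call any function of the form \eqref{G} an \emph{objective}, and the degree of $\Omega$ its \emph{order}. The order is at most $k$ exactly when $P$ is a product of factors on at most $k$ variables each. The objective is symmetric exactly when $P$ is exchangeable. Since $I'(\pm1)=\pm\infty$, all local minimizers are interior to the cube.

The proximal algorithm, with $\lambda\ge0$, replaces each $m_i$ in turn by the minimizer over $x$ of $G(m_1,\dots,x,\dots,m_N)+\lambda\,l(x,m_i)$. Here
\begin{equation}\label{chi}
l(x,y)=I(x)-I(y)-I'(y)(x-y)\le\frac{(x-y)^2}{1-y^2}
\end{equation}
is the KL divergence between two Bernoulli laws, and the upper bound is their $\chi^2$ divergence.

\section{Exchangeable construction}

In this section we build the posterior with $N!$ optimal approximations. It is also the building block for two of the later lower bounds.

\paragraph{Integral formula}
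Termwise integration gives
\begin{equation}\label{int}
I(x)=-\int_0^1\log(1-t^2x^2)\,\frac{dt}{2t^2},\qquad |x|\le1 .
\end{equation}
For $a\in(-1,1)^N$ and $m$ in the cube, define
\begin{equation}\label{D}
R_t(m)=\prod_{i=1}^N\frac{1+tm_i}{1+ta_i},
\qquad
D_a(m)=\int_{-1}^1\psi\big(R_t(m)\big)\,\frac{dt}{2t^2}.
\end{equation}

\paragraph{Optimal solutions}
\begin{proposition}\label{fact}
Let $a\in(-1,1)^N$ have distinct coordinates.
\begin{enumerate}
\item[(i)] $D_a$ is a symmetric objective with minimum $0$. Its global minimizers are exactly the $N!$ permutations of $a$, and its Hessian is positive definite at each of them.
\item[(ii)] Every symmetric objective with a critical point at $a$ equals $D_a$ up to a constant.
\end{enumerate}
\end{proposition}

\begin{proof}
Pairing $t$ with $-t$ and using \eqref{int}, we get
\[
D_a(m)=\sum_i I(m_i)-\sum_i I(a_i)+\int_0^1\big(R_t(m)+R_{-t}(m)-2\big)\frac{dt}{2t^2}.
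\]
The polynomial $R_t+R_{-t}-2$ is symmetric and multi-affine. Its coefficients are continuous on $[0,1]$ and are $O(t^2)$, so $D_a$ is a symmetric objective.

By \eqref{D}, $D_a\ge0$, with equality exactly when $\prod_i(1+tm_i)=\prod_i(1+ta_i)$ for all $t$. This means that $m$ is a permutation of $a$. The Hessian at $a$ is the quadratic form
\[
v\longmapsto\frac12\int_{-1}^1\Big(\sum_i\frac{v_i}{1+ta_i}\Big)^2dt .
\]
It is positive definite because the functions $1/(1+ta_i)$ are linearly independent.

For (ii), $G-D_a$ is symmetric and multi-affine. It is thus an affine function of the elementary symmetric polynomials $e_1,\dots,e_N$. Its gradient vanishes at $a$, where the Jacobian determinant of $(e_1,\dots,e_N)$ is $\pm\prod_{i<j}(a_i-a_j)\ne0$. Hence it is constant.
\end{proof}

\begin{remark}
Part (ii) is a certificate of optimality. For any exchangeable posterior, a fixed point of the algorithm with pairwise distinct marginals is a global optimum.
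\end{remark}

\begin{remark}
For $a=(-s,0,s)$ one finds $\Omega=s^{-1}\operatorname{artanh}(s)\,(m_1m_2+m_2m_3+m_3m_1)$ up to a constant. This is the antiferromagnetic triangle, and its six solutions are the partially disordered states of Mekata (1977). From $N=4$ on, the optimal solutions outnumber the configurations.
\end{remark}

\section{Number of solutions}

\subsection{A general counting result}

\begin{definition}[Separation]
Let $\delta>0$. Points $z^1,\dots,z^M$ of the cube are \emph{$\delta$-separated} for $G$ if, for $i\ne j$, every path in the cube from $z^i$ to $z^j$ contains a point where
\[
G\ge\max\{G(z^i),G(z^j)\}+\delta .
\]
Let $M_k(N,\eps)$ be the supremum of the number of $\eps N$-separated points, over objectives of order at most $k$. We write $M(N,\eps)=M_N(N,\eps)$.
\end{definition}

The next lemma shows that these numbers count local minima. It also shows that they count distinct outcomes of the algorithm, even when the energy is slightly misspecified.

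\begin{lemma}\label{basin}
Let $z^1,\dots,z^M$ be $\delta$-separated. Let $U_j$ be the connected component of $z^j$ in $\{G<G(z^j)+\delta\}$, and let $\tilde G$ be continuous with $|\tilde G-G|\le\delta/3$ on the cube.
\begin{enumerate}
\item[(i)] The sets $U_j$ are disjoint.
\item[(ii)] Each $U_j$ contains a local minimizer of $\tilde G$ on the cube. For $\tilde G=G$, these can be chosen $\delta$-separated.
\item[(iii)] If $\tilde G$ is an objective and $z^j$ is interior, the algorithm for $\tilde G$ started at $z^j$ has all its iterates and cluster points in $U_j$, for every $\lambda\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The $U_j$ are relatively open and path connected, so a common point of two of them would contradict separation.

On the relative boundary of $U_j$ we have $G=G(z^j)+\delta$, hence $\tilde G>\tilde G(z^j)$. The minimum of $\tilde G$ over $\overline{U_j}$ is therefore attained in $U_j$. A path between two such minimizers crosses both boundaries, which gives their separation when $\tilde G=G$.

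An update does not increase $\tilde G$, and $\tilde G$ is convex along the segment travelled. The polygonal path of the iterates therefore stays in $\{G\le G(z^j)+2\delta/3\}$, which gives (iii).
\end{proof}

\subsection{Properties}

We prove two upper bounds, and then three constructions that approach them.

\paragraph{Rounding}
\begin{proposition}\label{round}
For all $\eps>0$, $\;M(N,\eps)\le\big(2+\frac{\pi}{2\sqrt\eps}\big)^N$.
\end{proposition}

\begin{proof}
Let $K=\lceil\pi/(2\sqrt\eps)\rceil$ and $\nu=\pi/(2K)$. Let $I^+\ge I$ be the piecewise linear interpolant of $I$ on the grid $\cos(\pi j/K)$, $0\le j\le K$.

Take $x$ strictly between neighbouring grid values $g=\cos(\mu+\nu)$ and $g'=\cos(\mu-\nu)$. Let $Y\in\{g,g'\}$ be random with mean $x$. By \eqref{chi},
\[
I^+(x)-I(x)=E\,l(Y,x)\le\frac{(x-g)(g'-x)}{1-x^2}
=\sin^2\nu-\frac{(x\cos\nu-\cos\mu)^2}{1-x^2}<\eps .
\]
So $G^+=\Omega+\sum_iI^+(m_i)$ satisfies $G\le G^+<G+\eps N$.

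Between neighbouring grid values, $G^+$ is affine in each coordinate. Starting from $z^j$, we can therefore slide the coordinates onto the grid one at a time without increasing $G^+$. This path stays in $U_j$. Each of the disjoint sets $U_j$ thus contains one of the $(K+1)^N$ grid points.
\end{proof}

\paragraph{Rational approximation}
As Newman (1964) showed for $|x|$, rational functions approximate an isolated singularity much faster than polynomials do. We use this for the entropy.

\begin{proposition}\label{rat}
For $0<\eps\le1/2$, $\;M_k(N,\eps)\le\big(k+C\log^2(1/\eps)\big)^N$.
\end{proposition}

\begin{proof}
For $q\in[0,1]$ we have $-q\log q=\int_0^\infty f(q,s)\,ds$, where
\[
f(q,s)=\frac q{q+s}-\frac q{1+s}=\frac{q(1-q)}{(q+s)(1+s)} .
\]
For $\operatorname{Re}s>0$, $|f|\le\min(1,|s|^{-2})$. Restrict the integral to $[2^{-L},2^L]$. On each dyadic interval $[T,2T]$, replace $f$ by the first $L$ terms of its Taylor series in $s$ at $3T/2$. Cauchy's estimate on the disc of radius $T$ bounds the integrated error there by $2^{1-L}\min(T,4/T)$. The total error is thus at most $C2^{-L}$.

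The result is a rational function of $q$ of degree at most $2L^2+1$, whose finite poles are the points $-3T/2$. Since $I(2q-1)=\log2+q\log q+(1-q)\log(1-q)$, we obtain a real rational function $J$ of degree $d\le C\log^2(1/\eps)$. It has no pole in $[-1,1]$ and satisfies $|J-I|\le\eps/4$ there.

Put $\tilde G(m)=\Omega(m)+\sum_iJ(m_i)+v\cdot m$. By Sard's theorem, we can choose $v$ with $|v_i|\le\eps/12$ so that the restriction of $\tilde G$ to each open face of the cube has only nondegenerate critical points.

Consider a face of dimension $j$. After clearing denominators, its critical points are nonsingular solutions of $j$ polynomial equations of degree at most $2d+k$. By B\'ezout's theorem there are at most $(2d+k)^j$ of them. Summing over faces, $\tilde G$ has at most $(2d+k+2)^N$ local minimizers. Lemma~\ref{basin} concludes the proof.
\end{proof}

\paragraph{Barriers between permutations}
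We now choose $a$ with geometrically spaced odds, again in the manner of Newman. For $k\ge1$, put
\begin{equation}\label{nodes}
h=k^{-1/2},\qquad a_j=\tanh\frac{jh}2\ \ (1\le j\le k),\qquad b_j=\tanh\frac{(j+\frac12)h}2\ \ (1\le j<k).
\end{equation}
The \emph{colour} of $x\in[-1,1]$ is $1+\#\{j:b_j<x\}$, so $a_j$ has colour $j$. Let $\gamma_k=e^{-50\sqrt k}$.

\begin{lemma}\label{wall}
If $m\in[-1,1]^k$ and $D_a(m)<\gamma_k$, then no $m_i$ equals any $b_j$, and the $k$ coordinates of $m$ have different colours. In particular, the $k!$ minimizers of $D_a$ are $\gamma_k$-separated.
\end{lemma}

\begin{proof}
Let $r(x)=\prod_i(x-m_i)/(x-a_i)$, so that $R_t=r(-1/t)$. It suffices to prove that $r(b_j)>0$ for all $j$. Indeed, the number of coordinates above $b_j$ then has the parity of $k-j$. Every colour is thus used an odd number of times, hence exactly once.

Substitute $x=(u-1)/(u+1)$ and put $\alpha_n=e^{nh}$. Then $r-1$ becomes
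\[
f(u)=\frac{A(u)}{\prod_{n=1}^k(u-\alpha_n)},\qquad \deg A\le k,\qquad A(-1)=0 .
\]
The point $b_j$ corresponds to $u=\beta:=e^{(j+1/2)h}$, and $t=-\tanh(y/2)$ corresponds to $u=-e^y$. Since $|dt|/(2t^2)=dy/(4\sinh^2(y/2))\ge e^{-y}dy$ for $y>0$,
\[
\int_0^\infty\psi\big(1+f(-e^y)\big)e^{-y}\,dy<\gamma_k .
\]
For each $1\le p\le k$ there is therefore a $y_p$ with $|y_p-ph|\le h/4$ at which
\[
\psi\big(1+f(-e^{y_p})\big)\le2\sqrt k\,e^{\sqrt k+1/4}\gamma_k\le e^{-47\sqrt k}.
\]
Put $y_0=0$ and $\nu_p=e^{y_p}$. As $\psi(1+z)\ge\frac14\min(1,z^2)$, we have $|f(-\nu_p)|\le2e^{-23.5\sqrt k}$.

Lagrange interpolation of $A$ at $-\nu_0,\dots,-\nu_k$ gives $|f(\beta)|\le\sum_{p=1}^kw_p|f(-\nu_p)|$, where
\[
w_p=\prod_{n=1}^k\frac{\nu_p+\alpha_n}{|\beta-\alpha_n|}\prod_{\substack{0\le n\le k\\ n\ne p}}\frac{\beta+\nu_n}{|\nu_n-\nu_p|}.
\]
In the numerators, exchange $\alpha_n$ and $\nu_n$ for $n\ge1$, at a cost of $e^{h/4}$ per factor. Use also $2\nu_p\le2(\nu_p+\nu_0)$ and $\beta+\nu_0\le\beta+\alpha_p$. This gives
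\[
w_p\le2e^{\sqrt k/2}\prod_{\substack{0\le n\le k\\ n\ne p}}\coth\frac{|y_n-y_p|}2\ \prod_{n=1}^k\coth\frac{|j+\frac12-n|h}2 .
\]
Since $|y_n-y_p|\ge|n-p|h/2$, each of the two products is at most
\[
\prod_{n\ge1}\coth^2\frac{nh}4\le\exp\Big(\frac8h\int_0^\infty\log\coth x\,dx\Big)=e^{\pi^2\sqrt k}.
\]
Hence $w_p\le2e^{21\sqrt k}$ and $|f(\beta)|\le4ke^{-2.5\sqrt k}<1$, so $r(b_j)>0$.

Finally, no colour can change along a path on which $D_a<\gamma_k$. This proves the separation.
\end{proof}

\paragraph{Sparse models}
To make the barrier proportional to $N$, we share the entropy of each variable among eight blocks. The rest is the unique-neighbour argument for expander codes (Sipser and Spielman, 1996).

\begin{proposition}\label{sparse}
For $1\le k\le N$, some objective of order at most $k$ has at least $(ck)^N$ global minimizers that are $e^{-60\sqrt k}N$-separated. Each variable occurs in at most eight factors of the posterior.
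\end{proposition}

\begin{proof}
Since $5600k^2\le e^{10\sqrt k}$, a barrier of $\gamma_kN/(5600k^2)$ suffices. Write $N=nk+j$ with $0\le j<k$.

Suppose first that $N<1400k^2$. Split the variables into $n$ blocks of size $k$ and one of size $j$, and add the corresponding objectives of Lemma~\ref{wall}. There are $(k!)^nj!\ge(k/e^2)^N$ global minimizers, and they are $\gamma_k$-separated.

Otherwise let $w=\lfloor n/(1400k)\rfloor$, so that $w\ge1$ and $w\ge N/(2800k^2)$. Leave $j$ variables without interactions. This affects the desired count by a factor at most $k^k\le2^N$, so we work with the other $N'=nk$ variables. Given eight partitions of them into $n$ labelled blocks of size $k$, set
\[
G(m)=\frac18\sum_{B}D_a(m_B).
\]
The sum runs over all $8n$ blocks, and $a$ is given by \eqref{nodes}. Each $I(m_i)$ has total weight one, so $G$ is an objective. Call a colouring $\sigma$ of the variables \emph{proper} if every block contains all $k$ colours. The points $m_i=a_{\sigma(i)}$ with $\sigma$ proper are zeros of $G\ge0$.

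Choose the partitions independently and uniformly. Call them \emph{expanding} if every set of $w$ variables meets at least $6w$ blocks. Fix $\sigma$ with $n$ variables of each colour. It is proper with probability $p^8$, where
\[
p=(n!)^k(k!)^n/N'!\ge e^{-2N'} .
\]
Conditionally on this event, each partition maps the colour classes to its blocks by independent uniform bijections. Reveal one by one the $8w$ blocks of a fixed set of $w$ variables. Given the past, each repeats an earlier block with probability at most $w/n$. The conditional probability of not expanding is therefore at most
\[
\Big(\frac{enk}w\Big)^w2^{8w}\Big(\frac wn\Big)^{2w}=\Big(\frac{256\,ekw}n\Big)^w\le\frac12 .
\]
Summing over the $N'!/(n!)^k$ choices of $\sigma$, we find expanding partitions with at least $\frac12(k!)^np^7\ge\frac12(ke^{-15})^{N'}$ proper colourings. A Hamming ball of radius $w$ contains at most $2^{N'}k^w\le4^{N'}$ colourings. We can thus keep $(ck)^{N'}$ proper colourings at pairwise distances greater than $w$.

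Suppose that two of the corresponding points are joined by a path in the relatively open set $\{G<w\gamma_k/2\}$. They are then joined in this set by a polygonal path with axis-parallel edges. At some corner of it, exactly $w$ variables differ in colour from the starting point. These variables meet at least $6w$ blocks through $8w$ incidences, so at least $4w$ blocks contain exactly one of them. Each such block has a repeated colour. Lemma~\ref{wall} gives $G\ge4w\gamma_k/8$ at that corner, a contradiction.
\end{proof}

\paragraph{Random frequencies}
To approach Proposition~\ref{round}, we add an oscillating multi-affine term to $D_a$. Its amplitude is proportional to $|R_{\ii\omega}|$, which we first show to be nearly constant where $D_a$ is small.

\begin{lemma}\label{pin}
There is an absolute constant $c_1\in(0,1/2]$ with the following property. Let $a\in(-1,1)^N$, $1\le\delta\le N/2$, $d=\lceil\log_4(N/\delta)\rceil$ and $\omega=c_1/(d^3\sqrt\delta)$. If $D_a(m)\le3\delta$, then $\big|\log|R_{\ii\omega}(m)|\big|\le0.01$.
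\end{lemma}

\begin{proof}
For $|t|<1$, put
\[
g(t)=\frac{\log(R_tR_{-t})}{2t^2}=\sum_{j\ge1}\frac{t^{2j-2}}{2j}\sum_i\big(a_i^{2j}-m_i^{2j}\big).
\]
Let $p$ be the sum of the first $d$ terms. For complex $|t|\le1/2$ we have $|g-p|\le N4^{-d}\le\delta$. The function $x\mapsto\psi(e^x)$ is convex and is at least $\frac13\min(x^2,|x|)$. Therefore
\begin{equation}\label{L1}
9\delta\ge3D_a(m)\ge\int_0^1\min\big(t^2g(t)^2,|g(t)|\big)\,dt .
\end{equation}

Let $\mu=\max_{[-1/2,1/2]}|p|$. By Markov's inequality, differentiating a polynomial of degree at most $2d$ multiplies its maximum modulus on this interval by at most $8d^2$. As $p$ is even, $|p|\ge\mu/2$ on a subinterval of $[0,1/2]$ of length $1/(16d^2)$. If $\mu\ge4\delta$, then $|g|\ge\mu/4\ge1$ there, and \eqref{L1} gives $9\delta\ge\frac\mu{12}(16d^2)^{-3}$. In all cases, $\mu\le Cd^6\delta$.

Taylor's formula at $0$ and Markov's inequality give $|p(\ii\omega)|\le\mu e^{8d^2\omega}\le e^4\mu$. Hence $\big|\log|R_{\ii\omega}|\big|=\omega^2|g(\ii\omega)|\le Cc_1^2$, and it remains to choose $c_1$ small.
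\end{proof}

\begin{proposition}\label{freq}
For $1/N\le\eps\le1/2$, $\;M(N,\eps)\ge\Big(\dfrac{c}{\sqrt\eps\,\log^3(1/\eps)}\Big)^N$.
\end{proposition}

\begin{proof}
Take $\delta=\eps N$, take $\omega$ as in Lemma~\ref{pin}, and let $a_i=(i-\frac{N+1}2)/N$. Put $\theta(m)=(\arctan\omega m_i)_{i\le N}$ and $n=400N$.

\emph{Frequencies.} For $s$ uniform in $\{\pm1\}^N$ and $\|\xi\|=1$,
\[
E[1-\cos(s\cdot\xi)]=1-\prod_i\cos\xi_i\ge1-e^{-1/2}>0.39 .
\]
Let $s^1,\dots,s^n$ be independent copies of $s$. For a $1$-Lipschitz function $F$ with $F(0)=0$, symmetrization and the contraction inequality (Ledoux and Talagrand, 1991) give
\[
E\sup_{\|\xi\|=1}\Big(EF(s\cdot\xi)-\frac1n\sum_jF(s^j\cdot\xi)\Big)\le2E\Big\|\frac1n\sum_js^j\Big\|\le2\sqrt{N/n}=0.1 .
\]
Taking $F=1-\cos$, we can fix the $s^j$ so that
\begin{equation}\label{frame}
\frac1n\sum_j|e^{\ii s^j\cdot\xi}-1|^2\ge\frac12\qquad\text{whenever }\|\xi\|=1 .
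\end{equation}

\emph{Phases.} Let $\mathcal A$ be the union, over all permutations $\pi$, of the disjoint boxes $\max_i|m_i-a_{\pi(i)}|<1/(2N)$. Its volume is $N!/N^N\ge e^{-N}$. On $\mathcal A$ we have $|m_i|\le1/2$, so $|\log R_t|\le|t|$. As $\psi(e^x)\le x^2$ for $|x|\le1$, it follows that $D_a\le1\le\delta$ on $\mathcal A$.

Given phases $\phi_1,\dots,\phi_n$, write $\zeta_j(m)=e^{\ii(s^j\cdot\theta(m)-\phi_j)}$. Call $m\in\mathcal A$ a \emph{seed} if $|\zeta_j(m)-1|\le0.1$ for all $j$. With independent uniform phases, each $m\in\mathcal A$ is a seed with probability at least $(10\pi)^{-n}$. We can thus fix phases for which the seeds have volume at least $c^N$.

Take a maximal set $Z$ of seeds whose images under $\theta$ are more than $1$ apart. Since $\|\theta(m)-\theta(m')\|\ge\frac\omega2\|m-m'\|$, the balls of radius $2/\omega$ centred on $Z$ cover the seeds. Each has volume at most $(C/(\omega\sqrt N))^N$. Hence $|Z|\ge(c\,\omega\sqrt N)^N$, which is the required number.

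\emph{Separation.} Define
\[
V(m)=\frac1n\sum_j\operatorname{Re}\zeta_j(m)=1-\frac1{2n}\sum_j|\zeta_j(m)-1|^2,
\qquad
G=D_a-20\,\delta\,|R_{\ii\omega}|\,V .
\]
This is an objective, because $|R_{\ii\omega}(m)|\,e^{\ii s\cdot\theta(m)}$ is a constant multiple of $\prod_i(1+\ii\omega s_im_i)$. At a seed, $V\ge0.995$, and Lemma~\ref{pin} gives $G\le-18.5\,\delta$.

Follow a path from $z\in Z$ to another point of $Z$. Stop at the first point $m$ where $D_a(m)=3\delta$ or $\|\theta(m)-\theta(z)\|=1$. Lemma~\ref{pin} applies at $m$. In the first case, $G(m)\ge(3-20e^{0.01})\delta\ge-17.5\,\delta$. In the second case, \eqref{frame} and the triangle inequality give
\[
\Big(\frac1n\sum_j|\zeta_j(m)-1|^2\Big)^{1/2}\ge2^{-1/2}-0.1>0.6 .
\]
Then $V(m)\le0.82$, and again $G(m)\ge-17.5\,\delta$. So $Z$ is $\delta$-separated.
\end{proof}

\paragraph{Parity copies}
The last construction shows that $N^{N-o(N)}$ local minima can coexist with polynomial barriers. A sum of squares is not multi-affine, but a parity check lets us read each variable a second time from other variables. This is the device behind batch codes (Ishai et al., 2004).

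\begin{proposition}\label{parity}
For $N\ge2$, $\;M(N,N^{-11})\ge(cN/\log N)^N$.
\end{proposition}

\begin{proof}
We may assume that $N$ is large. Let $b=\lceil\log N\rceil$, $k=\lfloor N/(b+1)\rfloor$ and $h=N^{-7/2}/100$. Arrange $k(b+1)$ of the variables in rows $m^0,\dots,m^b\in[-1,1]^k$, and leave the others without interactions. Put $s=\sum_{r=0}^bm^r$ and
\[
F_j(u)=\frac{\prod_{i=1}^k(jh-u_i)}{\prod_{j'\ne j}(jh-j'h)},\qquad 1\le j\le k .
\]
Define
\[
G=\sum_{r,i}\Big(I(m^r_i)-\frac{(m^r_i)^2}2\Big)+\frac{\|s\|^2}2+\frac1{9b}\sum_{r=1}^b\sum_{j=1}^kF_j(m^r)\,F_j(m^r-s).
\]
The squares $(m^r_i)^2$ cancel against those in $\|s\|^2$. Moreover, $F_j(m^r-s)$ is multi-affine and does not involve row $r$. So $G$ is an objective.

Given permutations $\pi_1,\dots,\pi_b$ of $\{1,\dots,k\}$, use as coordinates $s$ and $\xi^r_i=m^r_i-\pi_r(i)h$ for $r\ge1$. Consider the box on which all these coordinates have modulus at most $\rho=h/(10k)$. The $(k!)^b$ boxes are disjoint and lie in the cube. On such a box, for $j=\pi_r(i)$,
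\[
F_j(m^r)F_j(m^r-s)=\kappa\,\xi^r_i(\xi^r_i-s_i)\ge\tfrac14(\xi^r_i)^2-\tfrac94s_i^2 .
\]
Here $\kappa\in[\frac12,\frac32]$, since it is a product of $k-1$ factors within $1/(10k)$ of one and $k-1$ factors within $1/(5k)$ of one.

As $0\le I(x)-x^2/2\le x^4$, we get $G\ge\|s\|^2/4+\|\xi\|^2/(36b)$ on the box. Hence $G\ge h^2/(3600N^2)$ on its boundary. At its centre, $G\le N(Nh)^4=h^2/(10^4N^2)$. The centres are therefore $10^{-8}N^{-9}$-separated, and $10^{-8}N^{-9}\ge N^{-10}$ for large $N$. Their number is at least $(k/e)^{kb}\ge(cN/\log N)^N$, because $kb\ge N-k-b$ and $k^{k+b}\le C^N$.
\end{proof}

\subsection{Counting}

We can now state the main result.

\begin{theorem}[Number of solutions]\label{main}
There are absolute constants $c,C>0$ such that the following hold for all $N\ge2$.
\begin{enumerate}
\item[(i)] Some positive exchangeable posterior on $\{0,1\}^N$ has exactly $N!$ optimal mean field approximations, and they are $e^{-50\sqrt N}$-separated. No posterior has more than $C^NN!$ local minima with this separation.
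\item[(ii)] For $1\le k\le N$ and $\eps=e^{-60\sqrt k}$,
\[
(ck)^N\le M_k(N,\eps)\le(Ck)^N .
\]
The lower bound is attained by global minimizers, with at most eight factors per variable.
\item[(iii)] For $1/N\le\eps\le1/2$,
\[
\Big(\frac c{\sqrt\eps\,\log^3(1/\eps)}\Big)^N\le M(N,\eps)\le\Big(\frac C{\sqrt\eps}\Big)^N .
\]
\item[(iv)] For $e^{-\sqrt N}\le\eps\le N^{-11}$,
\[
(cN/\log N)^N\le M(N,\eps)\le(CN)^N .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The example in (i) comes from Proposition~\ref{fact} and Lemma~\ref{wall}. The other lower bounds are Propositions~\ref{sparse}, \ref{freq} and~\ref{parity}, since $M(N,\eps)$ is nonincreasing in $\eps$. The upper bound in (iii) is Proposition~\ref{round}. The other three follow from Proposition~\ref{rat} and $N^N\le e^NN!$.
\end{proof}

\begin{corollary}
For $N\ge2$ and $e^{-N}\le\eps\le1/2$,
\[
c\,N\log\min(N,1/\eps)\le\log M(N,\eps)\le C\,N\log\min(N,1/\eps).
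\]
\end{corollary}

\begin{proof}[Proof of the corollary]
The upper bound follows from Propositions~\ref{round} and~\ref{rat}. Let $x=\min(N,1/\eps)\ge2$. When $x$ exceeds a suitable constant, apply Proposition~\ref{freq} to $M(N,1/x)\le M(N,\eps)$.

For smaller $x$, take $\Omega=-2N\prod_im_i$. The $2^{N-1}$ vertices with $\prod_im_i=1$ have $G<-N$. A path between two of them crosses a hyperplane $m_i=0$, on which $G\ge0$. Hence $M(N,\eps)\ge2^{N-1}$.
\end{proof}

\section{Conclusion}

The number of equivalent mean field solutions is not limited by the number of modes, nor by the number of configurations. It can be $N!$, and it can be $(ck)^N$ in sparse models of order $k$ with barriers proportional to $N$. By Lemma~\ref{basin}, these solutions remain distinct outcomes of alternate minimization for every proximal weight. On the other hand, a barrier $\eps N$ allows only $O(\eps^{-1/2})$ choices per variable, whatever the energy.

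Two questions remain open. For $N^{-11}<\eps<1/N$, our bounds only place $\log M(N,\eps)/(N\log N)$ between $\frac12-o(1)$ and $1+o(1)$. We also do not know whether any posterior on $N$ binary variables has more than $N!$ optimal mean field approximations.

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item A. Auffinger, G. Ben Arous and J. \v Cern\'y. Random matrices and complexity of spin glasses. \emph{Comm. Pure Appl. Math.}, 66, 2013.
\item P. Baqu\'e, J.-H. Hours, F. Fleuret and P. Fua. A provably convergent alternating minimization method for mean field inference. arXiv preprint, 2015.
\item A. J. Bray and M. A. Moore. Metastable states in spin glasses. \emph{J. Phys. C}, 13, 1980.
\item L. Buhovsky, J. Payette, I. Polterovich, L. Polterovich, E. Shelukhin and V. Stojisavljevi\'c. Coarse nodal count and topological persistence. arXiv:2206.06347, 2022.
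\item L. Buhovsky, I. Polterovich, L. Polterovich, E. Shelukhin and V. Stojisavljevi\'c. Persistent transcendental B\'ezout theorems. arXiv:2307.02937, 2023.
\item M. Fannes. Monotonicity of von Neumann entropy expressed as a function of R\'enyi entropies. arXiv preprint, 2013.
\item Y. Ishai, E. Kushilevitz, R. Ostrovsky and A. Sahai. Batch codes and their applications. \emph{STOC}, 2004.
\item R. Jozsa and G. Mitchison. Symmetric polynomials in information theory: entropy and subentropy. \emph{J. Math. Phys.}, 56, 2015.
\item A. G. Khovanskii. \emph{Fewnomials}. American Mathematical Society, 1991.
\item M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\item R. D. McKelvey and A. McLennan. The maximal number of regular totally mixed Nash equilibria. \emph{J. Econom. Theory}, 72, 1997.
\item M. Mekata. Antiferro-ferrimagnetic transition in triangular Ising lattice. \emph{J. Phys. Soc. Japan}, 42, 1977.
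\item D. J. Newman. Rational approximation to $|x|$. \emph{Michigan Math. J.}, 11, 1964.
\item M. Sipser and D. A. Spielman. Expander codes. \emph{IEEE Trans. Inform. Theory}, 42, 1996.
\item H. Spink. Local maxima of quadratic Boolean functions. \emph{Combin. Probab. Comput.}, 25, 2016.
\item F. R. Waugh, C. M. Marcus and R. M. Westervelt. Fixed-point attractors in analog neural computation. \emph{Phys. Rev. Lett.}, 64, 1990.
\end{list}

\end{document}
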